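# DISCARDING INACTIVE CONSTRAINTS IN SMOOTH-CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Mezei [1] extended the multiplier rule of Ioffe and Tikhomirov [2] to smooth-convex problems with a sequence of inequality constraints. The multiplier is then a finitely additive measure, and it may be carried by constraints each of which is inactive. So the inactive constraints cannot always be discarded together. We ask which sets of them can be discarded without losing the multiplier rule.

For Borel data, a generic set in the sense of category can be discarded, and a multiplier that is not countably additive is always one of $2^{\mathfrak c}$ (Theorem 1). Under the additional range condition of [1], random discarding has a critical probability, which can be any number in $[0,1]$ (Theorem 2). For problems whose constraints interact along a graph of bounded degree, we determine exactly the graphs for which a random sample of any positive density always suffices (Theorem 3).

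Recent work on infinitely many constraints, such as [3, 4], concerns the existence of multipliers and duality. Constraint sampling as in [5] concerns finitely many variables. Closest to Theorem 1 are Christensen's theorem that a finitely additive measure on $\mathbf N$ with the Baire property is countably additive [6], Delbaen's application of automatic continuity to derivatives of utility functions [7], and Foreman's non-uniqueness theorem for invariant means of analytic amenable permutation groups [8]. These results exclude uniqueness, whereas Theorem 1 also locates and counts the other measures. We know of no earlier counterpart of Theorems 2 and 3.

For real Banach spaces $X,Y$, a set $U$, and maps $f=(f_0,f_1,\dots):X\times U\to l_\infty=l_\infty(\mathbf N_0)$ and $F:X\times U\to Y$, the problem is

$$f_0(x,u)\to\inf, \tag{1}$$

$$F(x,u)=0, \tag{2}$$

$$f_i(x,u)\le 0\quad(i\in\mathbf N). \tag{3}$$

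Throughout, it is *smooth-convex* at a point $(x_*,u_*)$ in the sense of [1]:

A) $(x_*,u_*)$ is feasible;

B) all maps $f(\cdot,u)$ and $F(\cdot,u)$ are $C^1$ at $x_*$, and $f(x_*,U)$ is bounded;

C) for $x$ near $x_*$, every convex combination $(v,y)$ of pairs $(f(x,u),F(x,u))$, $u\in U$, satisfies $f(x,\bar u)\le v$ and $F(x,\bar u)=y$ for some $\bar u\in U$.

For $z=(x,u)\in X\times U$ put

$$a(z):=\partial_1f(x_*,u_*)x+f(x_*,u)-f(x_*,u_*),\qquad b(z):=\partial_1F(x_*,u_*)x+F(x_*,u).$$

Define $s\in l_\infty$ by $s_0:=0$ and $s_i:=f_i(x_*,u_*)$ for $i\in\mathbf N$. The set of inactive constraints is $T:=\{i: s_i<0\}$.

A *multiplier* is a non-zero pair $(\lambda,y^*)\in l_\infty^*\times Y^*$ with $\lambda\ge0$ and

$$\langle\lambda,a(z)\rangle+\langle y^*,b(z)\rangle\ge0\quad(z\in X\times U), \tag{4}$$

$$\langle\lambda,s\rangle=0. \tag{5}$$

Thus the Lagrange function $\mathcal L=\langle\lambda,f\rangle+\langle y^*,F\rangle$ is stationary in $x$ and minimal in $u$, and complementary slackness holds. We write $\lambda=\lambda_{\rm at}+\lambda_\infty$, where $\lambda_{\rm at}\in l_1$ and $\lambda_\infty$ is *diffuse*, that is, zero on finite sets. By (5), $\lambda_{\rm at}$ vanishes on $T$.

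We call $A\subset\mathbf N$ *sufficient* if some multiplier has $\lambda(T\setminus A)=0$. This means that the multiplier rule still holds after the inactive constraints outside $A$ are discarded. If, moreover, $\lambda(\{0\})>0$ and $(x_*,u_*)$ minimizes $\mathcal L$, as in convex programming, then the point remains optimal without them.

The theorem of [1] provides a multiplier at a local minimum when the range of $\partial_1F(x_*,u_*)$ is closed and of finite codimension. Its proof drops all inactive constraints, and this step needs a correction: for $-x\to\inf$, $x-1/i\le0$, the empty set is not sufficient at $x_*=0$. The statement is unaffected. One applies the same proof to the constraints $f_i(x,u)-(1-t)s_i\le0$ with a new real variable $t$. They are all active at $t=0$, and stationarity in $t$ is (5). Below we assume the existence of a multiplier wherever it is needed.

The problem has *Borel data* if

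D) $X$ and $U$ admit standard Borel structures in which $\|x\|$, $\|b(x,u)\|$, $\partial_1f_i(x_*,u_*)x$ and $f_i(x_*,u)$ $(i\in\mathbf N_0)$ are measurable.

This holds if $X,Y$ are separable, $U$ is Polish, and $f_i(x_*,\cdot)$, $F(x_*,\cdot)$ are Borel. It also allows $X$ and $Y$ to be spaces of bounded sequences with their coordinatewise Borel structure. We identify subsets of $\mathbf N$ with points of $\{0,1\}^{\mathbf N}$, and refer to [9] for standard descriptive set theory.

**Theorem 1** *(generic discarding). Suppose that the smooth-convex problem (1)–(3) has Borel data. Then $\mathbf N$ has a partition into finite intervals $I_k$ with the following property. For every multiplier $(\lambda,y^*)$ and every set $A$ containing infinitely many $I_k$, there is a multiplier $(\tilde\lambda,\tilde y^*)$ such that $\tilde\lambda_\infty$ is concentrated on $A$ and*

$$\tilde\lambda_{\rm at}=\lambda_{\rm at},\qquad\|\tilde\lambda_\infty\|=\|\lambda_\infty\|,\qquad\|\tilde y^*\|\le\|y^*\|. \tag{6}$$

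*In particular, if a multiplier exists, the sufficient sets form a comeager family.*

*If $\lambda_\infty\ne0$, there are $2^{\mathfrak c}$ multipliers satisfying (6) whose diffuse parts are mutually singular. Hence, if the multiplier is unique up to a positive factor, then $\lambda$ is countably additive and all inactive constraints can be discarded.* □

**Proof.** A *mean* is a positive functional of norm one on $l_\infty$. For non-empty $V\subset l_\infty$, let $M(V)$ be the weak\* compact set of means that are nonnegative on $V$. Let $\operatorname{cone}V$ be the convex cone generated by $V$. Separating it from the open cone $\{v:\sup v<0\}$ gives

$$M(V)=\emptyset\iff\sup v<0\ \text{ for some }v\in\operatorname{cone}V. \tag{7}$$

If $M(V)\neq\emptyset$, put $m_V(B):=\min\{\mu(B):\mu\in M(V)\}$. The inequality $m_V(B)>r$ says that $M(V\cup\{r\mathbf 1-1_B\})=\emptyset$. So if $V$ is analytic in $\mathbf R^{\mathbf N_0}$, then (7) shows that $\{B:m_V(B)>r\}$ is analytic. In that case $m_V$ has the Baire property and is universally measurable.

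For $R\ge0$ the set

$$V_R:=\{s\}\cup\{a(z)+R\|b(z)\|\mathbf 1: z\in X\times U\}$$

is analytic by D). For a mean $\lambda$ we have

$$\lambda\in M(V_R)\iff(\lambda,y^*)\text{ is a multiplier for some }y^*\text{ with }\|y^*\|\le R. \tag{8}$$

Only the forward implication needs proof. The set $\{(r,b(z)):r\ge\langle\lambda,a(z)\rangle\}$ is convex by C), and it misses the open convex cone $\{(r,y):r<-R\|y\|\}$. A non-zero functional $(\gamma,y^*)$ that is nonnegative on the first set and nonpositive on the second satisfies $\gamma\ge0$ and $\|y^*\|\le\gamma R$. Hence $\gamma>0$, and division by $\gamma$ gives (4).

1. First fix one multiplier. There is nothing to prove if $\lambda_\infty=0$, so let $\|\lambda\|=1$ and $\lambda_\infty=\tau\mu$, where $\tau>0$ and $\mu$ is a mean. Put $R:=\|y^*\|$ and

$$V:=\{\langle\lambda_{\rm at},v\rangle\mathbf 1+\tau v:v\in V_R\}\cup\{-1_{\{i\}}:i\in\mathbf N_0\}.$$

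This set is analytic. The members of $M(V)$ are the diffuse means $\nu$ with $\lambda_{\rm at}+\tau\nu\in M(V_R)$, and $\mu$ is one of them. The family

$$\mathcal G:=\{A\subset\mathbf N:m_V(\mathbf N\setminus A)=0\}$$

has the Baire property and is closed under supersets and finite changes. By the topological zero-one law it is meager or comeager.

We use the following fact from [10]: for every comeager family there are a partition of $\mathbf N$ into finite intervals and a set $B_0$ such that the family contains every set agreeing with $B_0$ on infinitely many of the intervals.

Suppose $\mathcal G$ is meager, and take such intervals $J_k$ and such a set $B_0$ for its complement. As in [11], choose uncountably many infinite sets $E\subset\mathbf N$ with finite pairwise intersections. Since $\mu$ is diffuse, one of the sets $B=\bigcup_{k\in E}J_k$ has $\mu(B)=0$. Then $B_0\cup(\mathbf N\setminus B)$ carries $\mu$, so it belongs to $\mathcal G$. But it agrees with $B_0$ on infinitely many $J_k$, a contradiction. Thus $\mathcal G$ is comeager.

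2. Among the multipliers considered in step 1, choose countably many whose pairs $(\lambda_{\rm at},\|y^*\|)$ are dense in the set of all such pairs in $l_1\times\mathbf R$. The intersection of their families $\mathcal G$ is comeager and closed under supersets. By the fact just quoted, there is a partition $(I_k)$ such that this intersection contains every set $A$ containing infinitely many $I_k$.

Fix such an $A$ and any multiplier as in step 1. Approximating its pair, we obtain multipliers $(\alpha_n+\tau_n\nu_n,y_n^*)$ such that

$$\alpha_n\to\lambda_{\rm at}\ \text{ in }l_1,\qquad\tau_n\to\tau,\qquad\limsup\|y_n^*\|\le\|y^*\|,$$

where the $\nu_n$ are diffuse means concentrated on $A$. If $(\nu,\tilde y^*)$ is a weak\* cluster point of $(\nu_n,y^*_n)$, then $(\lambda_{\rm at}+\tau\nu,\tilde y^*)$ is the required multiplier.

3. Let $\mathcal U$ be a free ultrafilter on $\mathbf N$. By step 2 and compactness, a single multiplier satisfying (6) has its diffuse part concentrated on $\bigcup_{k\in E}I_k$ for all $E\in\mathcal U$. Different ultrafilters give mutually singular diffuse parts, and there are $2^{\mathfrak c}$ free ultrafilters. (This way of counting is familiar from invariant means [12].) □

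Condition D) cannot be omitted. On $X=l_\infty(\mathbf N)$ take $f_0(x)=-\lim_{\mathcal U}x_i$ and $f_i(x)=x_i-1/i$. The origin is a minimum point. Up to a factor its only multiplier is $\delta_0+\lim_{\mathcal U}$, and the sufficient sets are the members of $\mathcal U$.

We turn to random discarding. For $0<p\le1$, let $A_p$ contain each $i\in\mathbf N$ independently with probability $p$.

**Theorem 2** *(the critical probability). Suppose that*

*a) the smooth-convex problem (1)–(3) has Borel data and has a multiplier,*

*b) $\partial_1F(x_*,u_*)$ has closed range of finite codimension.*

*Then there is a $p_c\in[0,1]$ such that, for $0<p\le1$, the set $A_p$ is almost surely sufficient if $p\ge p_c$, and almost surely insufficient if $p<p_c$. Every value in $[0,1]$ occurs at a minimum point of a linear problem.*

*If $p_c>0$, there is an infinite set $J\subset T$ for which one of the following holds:*

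*(I) the operator $x\mapsto(\partial_1f_i(x_*,u_*)x)_{i\in J}$ maps $X$ onto $l_\infty(J)$;*

*(II) there are $r_1<r_2$ such that, for every $E\subset J$, some $u\in U$ has $f_i(x_*,u)\le r_1$ on $E$ and $f_i(x_*,u)\ge r_2$ on $J\setminus E$.* □

(In particular, if $U$ is a single point, then $p_c=0$ unless $l_\infty$ is a quotient of $X$.)

**Proof.** If some multiplier has $\lambda=0$, then every set is sufficient and $p_c=0$. Assume there is no such multiplier.

Then there is an $R$ with $\|y^*\|\le R\|\lambda\|$ for all multipliers. Otherwise we could take multipliers with $\|y_n^*\|=1$ and $\|\lambda_n\|\to0$. For $D:=\partial_1F(x_*,u_*)$, (4) gives $D^*y_n^*\to0$. By b), the distance from $y_n^*$ to the finite-dimensional space $\ker D^*$ tends to zero. A subsequence therefore converges in norm, and its limit gives a multiplier with $\lambda=0$.

1. *The threshold.* By (8), $A$ is sufficient exactly when $m(A):=m_{V_R}(T\setminus A)$ is zero. The function $m$ is measurable and decreasing. By (5) it is invariant under finite changes. Kolmogorov's zero-one law shows that $m(A_p)$ is almost surely a constant $\varphi(p)$. The function $\varphi$ is nonincreasing and $\varphi(1)=0$. Put $p_c:=\inf\{p>0:\varphi(p)=0\}$.

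We must show that $\varphi(p_c)=0$ when $0<p_c<1$. For large $n$ let $q:=p_cn/(n-1)\le1$. Colour the points of $A_q$ independently and uniformly with $n$ colours, and let $A^j$ be what remains after colour $j$ is removed. Each $A^j$ has the law of $A_{p_c}$. Almost surely some $\lambda\in M(V_R)$ vanishes on $T\setminus A_q$, and then

$$n\varphi(p_c)=\sum_{j=1}^n m(A^j)\le\sum_{j=1}^n\lambda(A_q\setminus A^j)\le1.$$

Hence $\varphi(p_c)=0$.

2. *All values occur.* Partition $\mathbf N$ into finite intervals $J_k$. Let $\Pi$ replace a sequence on each $J_k$ by its average there. For $(t,\xi)\in\mathbf R\times l_\infty(\mathbf N)$ consider

$$-t\to\inf,\qquad t+\xi_i-(\Pi\xi)_i-1/i\le0\quad(i\in\mathbf N).$$

Averaging over $J_k$ shows that the origin is a minimum point. Up to a factor, the multipliers are $\delta_0+\mu$, where $\mu$ is a diffuse mean on $\mathbf N$ with $\mu\circ\Pi=\mu$.

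A set containing infinitely many $J_k$ is sufficient: take a cluster point of the uniform distributions on these intervals. A set with $\limsup|A\cap J_k|/|J_k|<1$ is insufficient, because $\mu(A)=\langle\mu,\Pi1_A\rangle<1$.

Put $\rho:=\sup\{p\ge0:\sum_kp^{|J_k|}<\infty\}$. If $p>\rho$, then $A_p$ almost surely contains infinitely many $J_k$, by the Borel–Cantelli lemma. If $p<q<\rho$, Markov's inequality gives

$$\mathsf P\big(|J_k\setminus A_p|\le\varepsilon|J_k|\big)\le\Big(\theta^\varepsilon\Big(p+\frac{1-p}{\theta}\Big)\Big)^{|J_k|}\le q^{|J_k|}$$

when $\theta$ is chosen large and then $\varepsilon$ small. So $A_p$ is almost surely insufficient, and $p_c=\rho$. The lengths $|J_k|=1$, $\lceil c\log(k+1)\rceil$ and $k$ give $p_c=0$, $e^{-1/c}$ and $1$ respectively.

3. *The alternative.* We need two results about a bounded sequence $(g_i)$ in $C(K)$, where $K$ is a compact metric space.

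(R) If $(g_i)$ has no pointwise convergent subsequence, there are an infinite index set $J$ and $r_1<r_2$ such that, for every $E\subset J$, some point of $K$ satisfies $g_i\le r_1$ for $i\in E$ and $g_i\ge r_2$ for $i\in J\setminus E$. This is Rosenthal's independent subsequence [13], combined with compactness.

(BFT) If every subsequence has a pointwise convergent subsequence, then every function in the pointwise closure of $\operatorname{conv}\{g_i\}$ is the pointwise limit of a sequence from $\operatorname{conv}\{g_i\}$ [14, Theorems 2F, 3F, 5E].

Let $0<p<p_c$. For almost every $A$ we have $M(V_R\cup\{-1_{T\setminus A}\})=\emptyset$. By (7), some $v\in\operatorname{cone}V_R$ has negative supremum outside $T\setminus A$. Since $s_0=0$, this $v$ is not a multiple of $s$. Rescaling it and using C), we find $z=(x,u)$, $\gamma\ge0$ and $\varepsilon>0$ with

$$g_i(A):=a_i(z)+R\|b(z)\|+\gamma s_i\le-\varepsilon\qquad(i\notin T\setminus A). \tag{9}$$

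This is a Borel relation between $A$ and $(z,\gamma,\varepsilon)$. The Jankov–von Neumann theorem lets us choose $z^A=(x^A,u^A)$, $\gamma^A$, $\varepsilon^A$ measurably. We use the formula in (9) to define $g_i(A)$ for all $i$.

By Lusin's theorem there is a compact $K\subset\{0,1\}^{\mathbf N}$ of positive probability on which (9) holds and the functions

$$\|x^A\|,\quad\|b(z^A)\|,\quad\gamma^A,\quad\varepsilon^A,\quad\partial_1f_i(x_*,u_*)x^A,\quad f_i(x_*,u^A)\quad(i\in\mathbf N_0)$$

are continuous. The $g_i$ are then bounded in $C(K)$, and $\varepsilon_0:=\min_K\varepsilon^A>0$. Fix $\lambda\in M(V_R)$. Since $p_c>0$, we have $\lambda(T)>0$, and so $T$ is infinite.

Suppose $(g_i)_{i\in T}$ satisfies the hypothesis of (BFT). Almost every $A$ contains infinitely many indices of any given subsequence. By (9), every subsequential pointwise limit is therefore at most $-\varepsilon_0$ almost everywhere on $K$. Dominated convergence yields an $n$ with

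$$\int_Kg_i\,d\mathsf P\le-\tfrac12\varepsilon_0\mathsf P(K)\qquad(i\in T,\ i\ge n). \tag{10}$$

On the other hand, the function

$$h(A):=\frac1{\lambda(T)}\int_Tg_i(A)\,d\lambda(i)$$

is nonnegative on $K$, because $\langle\lambda,(g_i(A))_i\rangle\ge0$ and $g_i(A)<0$ for $i\notin T$. Since $\lambda$ is diffuse on $T$, the function $h$ lies in the pointwise closure of $\operatorname{conv}\{g_i:i\in T,\ i\ge n\}$. Now (BFT) and (10) give $\int_Kh\,d\mathsf P<0$, a contradiction.

Thus some subsequence of $(g_i)_{i\in T}$ has no pointwise convergent subsequence. We may assume that $s_i$ converges along it. After a further extraction, either $\partial_1f_i(x_*,u_*)x^A$ or $f_i(x_*,u^A)$ has no pointwise convergent subsequence. In the second case (R) gives (II).

In the first case take $J$ from (R), and let $Q$ be the operator in (I). Taking scaled differences of the vectors $x^A$, we find a constant $L$ such that every $E\subset J$ admits an $x$ with

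$$\|x\|\le L,\qquad Qx\ge1\text{ on }E,\qquad Qx\le-1\text{ on }J\setminus E.$$

Put $L':=L\|Q\|\ge1$. For $v\in l_\infty(J)$ with $\|v\|\le1$, the choice $E=\{i:v_i\ge0\}$ gives $\|v-Qx/(2L')\|\le1-1/(2L')$. Iteration shows that $Q$ is onto. □

Finally we consider problems in which each constraint involves few variables. Let $G$ be a graph on $\mathbf N$ with degrees at most $\Delta$, where $1\le\Delta<\infty$. Let $N(j)$ consist of $j$ and its neighbours. We call a smooth-convex problem *$G$-local* if it has the following three properties.

E) $X=X_0\times l_\infty(\mathbf N,\mathbf R^d)$ with $X_0$ separable, $Y=l_\infty(\mathbf N,\mathbf R^{d'})$ with $d,d'\ge0$, $U=\prod_jU_j$, and $F(x_*,U)$ is bounded. We write $x=(t,\xi)$ and $F=(F_i)$.

F) For $i\in\mathbf N$, the functions $f_i$ and $F_i$ depend only on $t$, on $u_i$, and on the $\xi_j$ with $j\in N(i)$.

G) For $z=((0,\xi),u)$ we have $a_0(z)=\sum_ja_0(z_{\{j\}})$. Here $z_E$ is obtained from $z$ by replacing $(\xi_j,u_j)$ with $(0,u_{*j})$ for $j\notin E$.

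The last property holds for a discounted sum of stage costs satisfying B) and F). Smooth-convex discrete-time control problems on an infinite horizon, with bounded data and such a cost, are thus local for a path.

Call a finite set $H\subset\mathbf N$ a *logarithmic $\varepsilon$-expander* if every $E\subset H$ with $|E|\le\varepsilon\log|H|$ is joined to $H\setminus E$ by at least $\varepsilon|E|$ edges.

**Theorem 3** *(local problems). For a graph $G$ of bounded degree on $\mathbf N$, the following are equivalent:*

*(i) for every $G$-local problem that has a multiplier, and every $p>0$, the set $A_p$ is almost surely sufficient;*

*(ii) for every $\varepsilon>0$, the logarithmic $\varepsilon$-expanders in $G$ have bounded size.*

*If (ii) fails, then some linear $G$-local problem satisfies the hypotheses of Theorem 2 at a minimum point and has $p_c>0$.* □

Condition (ii) holds if the finite subgraphs of $G$ form a hyperfinite class, that is, if they can be cut into pieces of bounded size by deleting any prescribed positive proportion of their vertices. This covers lattices, and trees and planar graphs of bounded degree. Hyperfiniteness in this sense is equivalent to property A [15].

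The proof borrows successive removal of sets with small boundary from [15] and bounded flows from [18]. For related reductions from weighted to unweighted graphs, and for localization of approximate null vectors under property A, see [16, 17].

**Proof.** (ii) ⇒ (i). Give $Z:=l_\infty(\mathbf N,\mathbf R^{1+d'})$ the maximum norm, and put $w(z):=(a_i(z),b_i(z))_{i\in\mathbf N}\in Z$. Let $W$ be the set of $w(z)$ with $t=0$ and $\|\xi\|\le1$. It is bounded by some $C>0$. For $t=0$, condition F) gives $w(z)=\sum_jw(z_{\{j\}})$ coordinatewise, and the $j$-th term is supported in $N(j)$.

Call a functional on $Z$ *admissible* if its first component is nonnegative. Let $\Sigma(A)$ be the set of admissible diffuse functionals of norm at most one that are concentrated on $A$ and nonnegative on $W$. This set is convex, weak\* compact, and contains $0$. Its members annihilate $w((0,\xi),u_*)$, so they are nonnegative on every $w(z)$ with $t=0$.

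Given a multiplier, write $(\lambda|_{\mathbf N},y^*)=\sigma_{\rm at}+\sigma\in Z^*$ with $\sigma_{\rm at}$ summable and $\sigma$ diffuse. If $\sigma=0$, every set is sufficient, so we may assume $\|\sigma\|=1$. For $z$ with $t=0$, apply (4) to $z_{[1,n]}$ and to $z_{(n,\infty)}$, and let $n\to\infty$. By G) we obtain

$$\lambda(\{0\})a_0(z)+\langle\sigma_{\rm at},w(z)\rangle\ge0,\qquad\langle\sigma,w(z)\rangle\ge0. \tag{11}$$

It is enough to show that, for each fixed $c\in Z$, almost surely

$$\max_{\tilde\sigma\in\Sigma(A_p)}\langle\tilde\sigma,c\rangle\ge\langle\sigma,c\rangle. \tag{12}$$

Indeed, let $Z_0$ be the separable subspace spanned by the vectors $w((t,0),u_*)$, the vector $(s_i,0)_i$, and one vector on which $\sigma\ne0$. Almost surely (12) holds on a countable dense subset of $Z_0$, and hence on $Z_0$. By separation, some $\tilde\sigma\in\Sigma(A_p)$ agrees with $\sigma$ on $Z_0$. By (11), replacing $\sigma$ with $\tilde\sigma$ gives a multiplier, and this multiplier shows that $A_p$ is sufficient.

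To prove (12) we may assume $\|c\|=1$ and $\beta:=\langle\sigma,c\rangle>0$. A *weight* is a finitely supported admissible functional $\nu=(\nu_i)$. Its norm is $\sum|\nu_i|$, where $|\nu_i|$ is the sum norm. Let $W_j$ be the closed convex hull of the vectors $w(z_{\{j\}})$ with $\|\xi\|\le1$. The function $\psi_j(\nu):=\max_{w\in W_j}(-\langle\nu,w\rangle)$ is sublinear on finitely supported functionals, and

$$0\le\psi_j(\nu)\le C\sum_{i\in N(j)}|\nu_i|. \tag{13}$$

Fix $0<\varepsilon<\beta$ and put

$$\Phi(\nu):=\frac1\varepsilon\sum_j\psi_j(\nu)+\beta\|\nu\|-\langle\nu,c\rangle\ \ge-\|\nu\|.$$

1. *For every $n$ there is a weight supported in $(n,\infty)$ with $\Phi(\nu)<\varepsilon\|\nu\|$.* Otherwise every weight supported there satisfies

$$\max\Big\langle\nu,\ -\frac1\varepsilon\sum_jw_j+(\beta-\varepsilon)v-c\Big\rangle\ge0,$$

where the maximum is over $w_j\in W_j$ and $\|v\|\le1$. These variables range over a convex set that is compact in the product topology. By the minimax theorem, one choice of them serves all $\nu$. At each $i>n$, the vector in the brackets then has a nonnegative first component and zero other components. So $\sigma$ is nonnegative on it, which gives $\langle\sigma,\sum w_j\rangle\le-\varepsilon^2$.

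However, the sets $W_j$ have uniformly bounded dimension. By Carathéodory's theorem and rounding, each $w_j$ is within $O(1/k)$ of an average of $k$ vectors $w(z_{\{j\}})$, uniformly in $j$. Assembling these vectors over all $j$ shows that $\sum w_j$ is a norm limit of averages of elements of $W$. This contradicts (11).

2. *The non-zero $|\nu_i|$ can be made comparable.* Let $\mathcal E$ be a partition of a set containing the support of $\nu$. Choose a part $E_j$ for each $j$ such that $N(j)$ meets this support. Sublinearity and (13) give

$$\sum_{E\in\mathcal E}\Phi(\nu1_E)\le\Phi(\nu)+\frac{2C}\varepsilon\sum_j\ \sum_{i\in N(j)\setminus E_j}|\nu_i|. \tag{14}$$

Put $L:=2C(\Delta+1)^2/\varepsilon^2$. Partition the support according to the integer part of $(\theta+\log|\nu_i|)/L$, where $\theta$ is uniform in $[0,L]$. Let $E_j$ contain a point at which $|\nu_i|$ attains its maximum $M_j$ over $N(j)$. A point $i\in N(j)$ of the support lies outside $E_j$ with probability at most

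$$L^{-1}\log(M_j/|\nu_i|)\le M_j/(L|\nu_i|).$$

The double sum in (14) therefore has expectation at most $(\Delta+1)^2\|\nu\|/L$. For some $\theta$ the left side of (14) is less than $2\varepsilon\|\nu\|$. Passing to one part and rescaling, we obtain a weight supported in $(n,\infty)$ with

$$\Phi(\nu)<2\varepsilon\|\nu\|,\qquad e^{-L}\le|\nu_i|\le1\ \text{ on its support}.$$

3. *This weight splits into many small ones.* Let $H$ consist of its support and all neighbours of the support. With $h:=|H|$ and $\kappa:=e^{-L}/(\Delta+1)$ we have $\|\nu\|\ge\kappa h$. Choose $\eta>0$ such that

$$4C\eta\le\varepsilon^2\kappa,\qquad\eta\log(1/p)\le\tfrac12,$$

and let $h_0\ge1$ bound the size of logarithmic $\eta$-expanders.

As long as more than $h_0$ vertices of $H$ remain, remove a non-empty set $E$ with $|E|\le\eta\log h$ that has fewer than $\eta|E|$ edges to the remainder. This partitions $H$ into parts of size at most $l:=\max(h_0,\eta\log h)$, with at most $\eta h$ edges between different parts. Take for $E_j$ the part containing $j$. The double sum in (14) is at most $2\eta h$, so

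$$\sum_E\Phi(\nu1_E)\le3\varepsilon\|\nu\|.$$

Call a non-zero weight $\nu'$ *good* if $\Phi(\nu')\le4\varepsilon\|\nu'\|$. If the good pieces $\nu1_E$ have total norm $g$, then $4\varepsilon(\|\nu\|-g)-g\le3\varepsilon\|\nu\|$, so $g\ge\varepsilon\|\nu\|/5$. Each piece has norm at most $l$. There are therefore at least $\varepsilon\kappa h/(5l)$ good pieces, and $A_p$ contains the support of one of them with probability at least

$$1-\exp\Big(-\frac{\varepsilon\kappa}{5}\cdot\frac{hp^l}{l}\Big).$$

By the choice of $\eta$ we have $hp^l/l\ge\min(p^{h_0}/h_0,\,1/\eta)$. Thus the probability has a positive lower bound independent of $n$.

4. Repeat the construction with each new $n$ beyond all previous supports. The resulting events are independent, so almost surely $A_p$ contains supports of good weights arbitrarily far out.

Apply this to a sequence $\varepsilon_k\to0$. Almost surely there are weights $\nu^k$ of norm one, supported in $A_p\cap(k,\infty)$, with

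$$\langle\nu^k,c\rangle\ge\beta-4\varepsilon_k,\qquad\langle\nu^k,w\rangle\ge-\sum_j\psi_j(\nu^k)\ge-5\varepsilon_k\quad(w\in W).$$

Any weak\* cluster point belongs to $\Sigma(A_p)$ and proves (12).

(i) ⇒ (ii). Suppose $G$ contains arbitrarily large logarithmic $\varepsilon$-expanders $H$. We first move them away from a given interval $[1,n]$.

From $H\setminus[1,n]$ remove, as long as possible, non-empty sets $E$ of size at most $\frac\varepsilon2\log|H|$ having fewer than $\frac\varepsilon2|E|$ edges to the remainder. At every stage the union $B$ of the removed sets has at most $\frac\varepsilon2|B|+\Delta n$ edges to $H\setminus B$. So $|B|\le\varepsilon\log|H|$ implies $|B|\le2\Delta n/\varepsilon$. If $H$ is so large that $2\Delta n/\varepsilon\le\frac\varepsilon2\log|H|$, this bound persists by induction. The final remainder is a logarithmic $\varepsilon/2$-expander with at least $|H|-n-2\Delta n/\varepsilon$ vertices.

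After halving $\varepsilon$, we therefore have disjoint logarithmic $\varepsilon$-expanders $H_k$ with $|H_k|\ge2^k$. Orient the edges inside each $H_k$. Regard the coordinates of $\xi_j\in\mathbf R^\Delta$ as flows along the edges leaving $j$, and let $(\operatorname{div}\xi)_i$ be the net outflow at $i$. With $t\in\mathbf R$ define

$$f_0:=-t,\qquad f_i:=\begin{cases}t+(\operatorname{div}\xi)_i-1/i,&i\in\bigcup_kH_k,\\-1,&\text{otherwise.}\end{cases}$$

This problem is $G$-local and has Borel data. It has no controls and no equality constraints. Summation over $H_k$ shows that the origin is a minimum point, and there $T=\mathbf N$. Up to a factor, the multipliers are $\delta_0+\mu$, where $\mu$ is a diffuse mean on $\bigcup H_k$ annihilating all divergences of bounded flows. A cluster point of the uniform distributions on the $H_k$ is such a mean.

Choose $p>0$ with $\Delta^2p\le e^{-2/\varepsilon}$. A vertex lies in at most $\Delta^{2r}$ connected sets of size $r$. Hence the probability that $A_p\cap H_k$ has a component of size greater than $\varepsilon\log|H_k|$ is at most

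$$|H_k|\,(\Delta^2p)^{\lceil\varepsilon\log|H_k|\rceil}\le|H_k|^{-1}\le2^{-k}.$$

Almost surely this happens for only finitely many $k$. For every other $k$, each $E\subset A_p\cap H_k$ has at least $\varepsilon|E|$ edges to $H_k\setminus E$, as one sees by summing over its components.

Regard the vertices of $A_p\cap H_k$ as unit sources and those of $H_k\setminus A_p$ as sinks, and give each edge capacity $1/\varepsilon$ in both directions. By the max-flow min-cut theorem there is a flow in $H_k$, bounded by $1/\varepsilon$, with divergence $1$ on $A_p\cap H_k$. Together these flows form a bounded $\xi$. A mean $\mu$ as above that was concentrated on $A_p$ would satisfy $0=\langle\mu,\operatorname{div}\xi\rangle=1$. Hence $A_p$ is almost surely insufficient, and $p_c>0$. □
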